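\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Lattice Train Schedules of Optimal Order in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trains of integer length $\ell$ run at unit speed on non-overlapping axis-parallel tracks with endpoints in $\Z^d$, and their departures must be delayed so that no two collide. De Carufel, Hill, Maheshwari, Roy and da Silveira showed that a delay independent of the network suffices when $d=2$, and when $d=3$ and $\ell=1$. They asked whether this remains true for $d=3$ and $\ell\geqslant2$.

We show that it is true in every dimension, and we determine the order of the delay. For all $d,\ell\geqslant2$, an explicit schedule has delay less than $8d\ell$, while some networks need delay at least $(2d-1)\ell$.

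We also find the exact worst-case delay in three infinite families. It is $\min\{6\ell,8\ell-8\}-1$ for $d=2$ and $\ell\geqslant2$; it is $2d-1$ for $d\geqslant3$ and $\ell=1$; and it is $4d-1$ when $\ell=2$ and $d\geqslant2$ is a power of two.
\end{abstract}

\section{Introduction}

Suppose that vehicles follow prescribed routes at prescribed speeds, so that a collision can be prevented only by postponing a departure. How long might a vehicle have to wait? This question goes back to Mitchell and Arkin (see \cite{DHMRS}), who raised it as a variant of the collision-free routing problem of Ajay, Jana and Roy \cite{AJR}. The computational complexity of related problems was studied by Dasler and Mount \cite{DM} and by Scheffer \cite{Sch}.

De Carufel et al.\ \cite{DHMRS} considered \emph{regular} networks, in which trains of a common integer length $\ell$ move at unit speed along axis-parallel lattice segments. Write $D(d,\ell)$ for the worst-case delay of such networks in dimension $d$. They proved
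\[
D(2,1)=1,\qquad D(2,2)=7,\qquad D(2,\ell)\leqslant6\ell-1,\qquad D(3,1)\leqslant5,
\]
the lower bounds coming from a computer search. They also proved that delay $d\ell-1$ suffices if all trains move in positive directions, and checked that this is best possible for $d=2$, $\ell\leqslant10$ and for $d=3$, $\ell=1$. Their main open problem is whether $D(3,\ell)$ is finite for $\ell\geqslant2$. They also ask for lower bounds covering more values of $\ell$. We know of no later progress on either question.

\subsection{New Results}

Our main result is that, for all $d,\ell\geqslant2$,
\[
(2d-1)\ell\;\leqslant\;D(d,\ell)\;\leqslant\;2^{\lceil\log_2d\rceil+2}(\ell-1)-1
\]
(Theorems \ref{thm:main} and \ref{thm:lower}). The two sides differ by a factor less than $4$, so the worst-case delay is $\Theta(d\ell)$. In particular $D(3,\ell)\leqslant16\ell-17$ for $\ell\geqslant2$, which solves the open problem. The delay of a train is computed from its own departure point and direction, without looking at the rest of the network.

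Table \ref{tab} lists the cases that we determine exactly. It shows that the bound $D(3,1)\leqslant5$ is tight, and that the planar bound $6\ell-1$ is tight precisely when $\ell\geqslant4$. All the lower bounds rest on Theorem \ref{thm:equiv}, which says that scheduling every regular network is as hard as running a regular service in both directions on every lattice line. No computer search is used.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$d$ & $\ell$ & Signs & Worst-case delay & Upper bound & Lower bound\\
\hline\hline
$2$ & $\geqslant2$ & $\pm$ & $\min\{6\ell,8\ell-8\}-1$ & \cite{DHMRS}, Thm.~\ref{thm:main} & Thm.~\ref{thm:plane}\\
\hline
$\geqslant3$ & $1$ & $\pm$ & $2d-1$ & Thm.~\ref{thm:unit} & Thm.~\ref{thm:lower}\\
\hline
$2,4,8,\ldots$ & $2$ & $\pm$ & $4d-1$ & Thm.~\ref{thm:main} & Thm.~\ref{thm:two}\\
\hline
$\geqslant2$ & $\geqslant1$ & $+$ & $d\ell-1$ & \cite{DHMRS} & Thm.~\ref{thm:positive}\\
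\hline
\end{tabular}
\caption{\label{tab}Exact worst-case delays of regular networks.}
\end{table}

The parity argument in our schedules comes from \cite{DHMRS}. Three other ingredients have earlier sources. The fact that digits of time stay independent under arbitrary shifts underlies the protocol sequences of Massey and Mathys \cite{MM}. Our device of letting each letter of a cyclic word select a test for the next letter was suggested by the linked-block constructions of Gargano, K\"orner and Vaccaro \cite{GKV} and by the butterfly cycles of Benjamini, Schramm and Wilson \cite{BSW}. Finally, Theorem \ref{thm:equiv} uses the classical sets with digits $0,1,3$, which have many more differences than sums; see Ruzsa \cite{Ru} and Katz and Tao \cite{KT}.

\section{Preliminaries}

Throughout, $d\geqslant2$ and $\ell\geqslant1$ are integers, and $e_0,\ldots,e_{d-1}$ is the standard basis. We use the model of \cite{DHMRS}.

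\begin{definition}
A \emph{regular network} is a finite set of \emph{train lines} with non-overlapping tracks. The track of a line is a segment from a departure point $p\in\Z^d$ to an arrival point $p+m\sigma e_a$, where $m$ is a positive integer, $a$ is the \emph{axis} and $\sigma\in\{-1,1\}$ is the \emph{sign}. The pair $c=(a,\sigma)$ is the \emph{class} of the line. Classes with different axes are \emph{perpendicular}.
\end{definition}

\begin{definition}
A \emph{schedule} for trains of length $\ell$ gives each line a non-negative real delay, subject to the following condition. If perpendicular lines with delays $t,t'$ cross at distances $\delta,\delta'$ from their departure points, then $|(t+\delta)-(t'+\delta')|\geqslant\ell$. The \emph{delay} of a schedule is the largest delay in it. We let $D(d,\ell)$ be the supremum, over all regular networks in dimension $d$, of the least delay of a schedule.
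\end{definition}

Our upper bounds hold even if contact at an endpoint of a perpendicular track counts as a crossing. In the networks behind our lower bounds, tracks meet only at interior points.

We quote three results, numbered as in the arXiv version of \cite{DHMRS}.

\begin{theorem}[{\cite[Theorems 2.5, 3.1 and 3.2]{DHMRS}}]\label{thm:old}
\leavevmode
\begin{enumerate}
\item[(i)] Every regular network has a schedule of least delay in which all delays are integers.
\item[(ii)] A regular network whose lines all have sign $1$ has a schedule with delay at most $d\ell-1$.
\item[(iii)] $D(2,\ell)\leqslant6\ell-1$.
\end{enumerate}
\end{theorem}

The next definition lists the times at which a train of each class may reach each lattice point.

\begin{definition}
A \emph{timetable} for length $\ell$ with \emph{headway} $M$, a positive integer, is a family of sets $A_c(x)\subseteq\Z$, one for each class $c$ and point $x\in\Z^d$, such that:
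\begin{itemize}
\item[(T1)] $A_c(x+\sigma e_a)=A_c(x)+1$ for $c=(a,\sigma)$;
\item[(T2)] $|t-t'|\geqslant\ell$ whenever $t\in A_c(x)$, $t'\in A_{c'}(x)$ and $c,c'$ are perpendicular; and
\item[(T3)] any $M$ consecutive integers include an element of $A_c(x)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:easy}
If there is a timetable for length $\ell$ with headway $M$, then $D(d,\ell)\leqslant M-1$.
\end{lemma}

\begin{proof}
Delay a line of class $c$ departing from $p$ by the least non-negative element $t$ of $A_c(p)$. By (T3), $t\leqslant M-1$. A crossing $x$ at distance $\delta$ from $p$ is a lattice point, and $t+\delta\in A_c(x)$ by (T1). Hence (T2) excludes collisions.
\end{proof}

\section{Results}

We begin with unit trains, where the three-dimensional argument of \cite{DHMRS} extends directly.

\begin{theorem}\label{thm:unit}
$D(d,1)\leqslant2d-1$.
\end{theorem}

\begin{proof}
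Let $A_{(a,\sigma)}(x)$ be the residue class of $\sigma\sum_ix_i+2a+(1+\sigma)/2$ modulo $2d$. Properties (T1) and (T3), with $M=2d$, are immediate. At a given point, classes of opposite signs receive residues of opposite parities. Classes of equal sign and axes $a\neq a'$ receive residues that differ by $2(a-a')\not\equiv0\pmod{2d}$. So (T2) holds, and Lemma \ref{lem:easy} applies.
\end{proof}

For longer trains, parity no longer keeps opposite signs apart. The essential case is $\ell=2$.

\begin{lemma}\label{lem:two}
There is a timetable for length $2$ with headway $2^{\lceil\log_2d\rceil+2}$.
\end{lemma}

\begin{proof}
Let $k=\lceil\log_2d\rceil+1$. Choose distinct words $\varepsilon^0,\ldots,\varepsilon^{d-1}\in\{-1,1\}^k$, all with first letter $1$, and put
\[
z_j(x)=\sum_{a=0}^{d-1}\varepsilon^a_jx_a\qquad(1\leqslant j\leqslant k).
\]
Give the class $c=(a,\sigma)$ the word $u=\sigma\varepsilon^a$, read cyclically so that $u_{k+1}=u_1$. Let $A_c(x)$ consist of the integers $t$ that satisfy
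\begin{align}
t&\equiv x_0+\cdots+x_{d-1}\pmod2,\label{eq:parity}\\
(-1)^{\lfloor(t-u_jz_j(x))/2^j\rfloor}&=u_{j+1}\qquad\text{for }j=1,\ldots,k.\label{eq:digit}
\end{align}

For (T1), replace $(x,t)$ by $(x+\sigma e_a,t+1)$. Then $z_j(x)$ changes by $\sigma\varepsilon_j^a=u_j$, so $t-u_jz_j(x)$ does not change. Condition \eqref{eq:parity} is also preserved.

For (T3), fix $x$. Condition \eqref{eq:parity} determines $t$ modulo $2$. The $j$-th condition in \eqref{eq:digit} depends only on $t$ modulo $2^{j+1}$, and it holds for exactly one of $t$ and $t+2^j$. By induction on $j$, the set $A_c(x)$ is a single residue class modulo $2^{k+1}$.

For (T2), let $c,c'$ be perpendicular, with words $u,u'$. Then $u'\neq u$ and $u'\neq-u$, so the words agree in some position and disagree in another. Going around the cycle, we find a $j$ with $u_j=u'_j$ and $u_{j+1}\neq u'_{j+1}$. For this $j$, the conditions \eqref{eq:digit} of the two classes have the same left side and different right sides. Thus $A_c(x)$ and $A_{c'}(x)$ are disjoint. By \eqref{eq:parity} all their elements have the same parity, so the two sets are at distance at least $2$.
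\end{proof}

\begin{theorem}\label{thm:main}
For $\ell\geqslant2$, every regular $d$-dimensional network has a schedule with delay at most
\[
2^{\lceil\log_2d\rceil+2}(\ell-1)-1<8(d-1)(\ell-1).
\]
\end{theorem}

\begin{proof}
Let $A$ be the timetable of Lemma \ref{lem:two}, with headway $M\leqslant8(d-1)$, and let $L=\ell-1$. Write each $x\in\Z^d$ as $LX+\rho$ with $X\in\Z^d$ and $\rho\in\{0,\ldots,L-1\}^d$. For $c=(a,\sigma)$ define
\[
B_c(x)=\{Lt+r_c(x):t\in A_c(X)\},\qquad
r_c(x)=\begin{cases}\rho_a,&\sigma=1,\\ L-1-\rho_a,&\sigma=-1.\end{cases}
\]
Consider a step from $x$ to $x+\sigma e_a$. Either $X$ stays fixed and $r_c$ increases by $1$, or $X$ becomes $X+\sigma e_a$ and $r_c$ drops from $L-1$ to $0$. In both cases $B_c$ is shifted by $1$, which gives (T1). For perpendicular $c,c'$, elements of $B_c(x)$ and $B_{c'}(x)$ differ by at least $2L-(L-1)=\ell$, which gives (T2). Finally, $B_c(x)$ is a residue class modulo $LM$. So $B$ is a timetable for length $\ell$ with headway $LM$, and Lemma \ref{lem:easy} applies.
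\end{proof}

\section{Timetables and Lower Bounds}

A timetable serves each lattice line in both directions and at all times, whereas a network has at most one train on any piece of track. Nevertheless, Lemma \ref{lem:easy} has a converse.

\begin{theorem}\label{thm:equiv}
For a positive integer $M$, we have $D(d,\ell)\leqslant M-1$ if and only if there is a timetable for length $\ell$ with headway $M$. The same holds when both networks and timetables are restricted to classes of sign $1$.
\end{theorem}

\begin{proof}
One direction is Lemma \ref{lem:easy}. For the other, assume that $D(d,\ell)\leqslant M-1$. In the restricted case, use only classes of sign $1$ throughout.

\emph{Requests.} A \emph{request} is a triple $\lambda=(c,p,w)$ with $c=(a,\sigma)$ a class, $p\in\Z^d$ and $w\in\Z$. It describes a train on the whole line $p+\mathbb Re_a$ which, if not delayed, reaches the point $y$ at time $w+\sigma(y_a-p_a)$. It \emph{crosses} a request $\mu=(c',q,v)$ with $c'=(b,\sigma')$ if $a\neq b$ and $p_i=q_i$ for all $i\notin\{a,b\}$. Their undelayed times at the crossing then differ by
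\[
\Delta(\lambda,\mu)=(w-\sigma p_a-\sigma'p_b)-(v-\sigma q_a-\sigma'q_b).
\]
A \emph{plan} for a set of requests is a map $\tau$ from that set to $\{0,\ldots,M-1\}$ such that $|\Delta(\lambda,\mu)+\tau(\lambda)-\tau(\mu)|\geqslant\ell$ for all crossing pairs. A plan for all requests yields the timetable
\[
A_c(x)=\{w+\tau(\lambda)+\sigma(x_a-p_a):\lambda=(c,p,w),\ p_i=x_i\text{ for all }i\neq a\},
\]
where (T3) follows by taking $p=x$. By K\H{o}nig's lemma, it is therefore enough to find a plan for the finite set $\Lambda$ of requests with $|w|\leqslant R$ and all $|p_i|\leqslant R$, for each positive integer $R$.

\emph{Translates.} Let $n$ be large, and let $S=\{\sum_{j=0}^{n-1}s_j7^j:s_j\in\{0,1,3\}\}$. The digits $0,1,3$ have six sums, and their differences are $-3,\ldots,3$. Hence $|S+S|\leqslant6^n$, while $G=S-S$ has $7^n$ elements. For each $\xi\in G$ fix a representation $\xi=s-s'$ with $s,s'\in S$, and put $h(\xi)=s+s'$. Then $(h(\xi)\pm\xi)/2\in S$ for both signs.

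Let $K=2R+1$. For $X\in G^d$ and $\lambda=(c,p,w)\in\Lambda$, put
\[
\lambda^X=\Bigl(c,\ p+KX,\ w+K\sum_ih(X_i)\Bigr).
\]
For perpendicular classes $c=(a,\sigma)$ and $c'=(b,\sigma')$, define the \emph{key}
\[
\kappa_{c,c'}(X)=\kappa_{c',c}(X)=\Bigl(\{c,c'\},\ (X_i)_{i\neq a,b},\ h(X_a)-\sigma X_a+h(X_b)-\sigma'X_b\Bigr).
\]
Half of the last entry lies in $S+S$, so there are at most $2d^2\,6^n7^{n(d-2)}$ keys. Suppose that $\lambda,\mu\in\Lambda$ cross and have classes $c,c'$. Substituting in the formula for $\Delta$ shows that
\begin{equation}\label{eq:key}
\kappa_{c,c'}(X)=\kappa_{c,c'}(Y)\ \Longrightarrow\ \lambda^X\text{ crosses }\mu^Y\text{ and }\Delta(\lambda^X,\mu^Y)=\Delta(\lambda,\mu).
\end{equation}

\emph{A random selection.} A \emph{record} is a set $Q$ of triples $(\kappa,\lambda,t)$, where $\kappa$ is a key, $\lambda\in\Lambda$ and $t\in\{0,\ldots,M-1\}$. It \emph{serves} a pair $(X,\lambda)$, with $\lambda$ of class $c$, if there is a single $t$ such that $(\kappa_{c,c'}(X),\lambda,t)\in Q$ for every $c'$ perpendicular to $c$. It is \emph{deficient} if for every $X\in G^d$ it fails to serve some pair $(X,\lambda)$.

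An \emph{$a$-row} is a subset of $G^d$ obtained by fixing all coordinates except $X_a$. Independently for every axis $a$ and every $a$-row, select a uniformly random pair $(X,\lambda)$, with $X$ in the row and $\lambda\in\Lambda$ of axis $a$. Each pair belongs to exactly one of these experiments, and is selected with probability at least $1/(7^n|\Lambda|)$.

A deficient record leaves at least $7^{nd}$ pairs unserved. By independence and the inequality $1-x\leqslant e^{-x}$, it serves all the selected pairs with probability at most $\exp(-7^{n(d-1)}/|\Lambda|)$. The number of records is at most
\[
2^{\,2d^2|\Lambda|M\,6^n7^{n(d-2)}}.
\]
The product of these two quantities tends to $0$ as $n\to\infty$. We may therefore fix $n$ and a selection $P$ such that no deficient record serves every pair in $P$.

\emph{The network.} For each $(X,\lambda)\in P$, write $\lambda^X=((a,\sigma),p',w')$ and lay a track from $p'-\sigma(w'+H)e_a$ to $p'+\sigma He_a$. Here $H$ is one integer, so large that all these tracks have their intended signs and contain all crossings of their supporting lines in their interiors. Parallel tracks come from different rows, and they lie on different lines because $K>2R$. So the network is regular. Each undelayed train runs exactly $H$ time units later than its request.

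By assumption and Theorem \ref{thm:old}(i), this network has a schedule with delays $t(X,\lambda)\in\{0,\ldots,M-1\}$. Let $Q$ consist of all triples $(\kappa_{c,c'}(X),\lambda,t(X,\lambda))$ with $(X,\lambda)\in P$, where $c$ is the class of $\lambda$ and $c'$ is perpendicular to $c$. This record serves every pair in $P$, so it is not deficient. Hence there is a $Z\in G^d$ such that $(Z,\lambda)$ is served for every $\lambda\in\Lambda$. Let $\tau(\lambda)$ be a value of $t$ that witnesses this.

Let $\lambda,\mu\in\Lambda$ cross, with classes $c,c'$. By the definition of $Q$, there are $(X,\lambda),(Y,\mu)\in P$ with delays $\tau(\lambda),\tau(\mu)$ and with $\kappa_{c,c'}(X)=\kappa_{c,c'}(Z)=\kappa_{c,c'}(Y)$. These two trains do not collide, so \eqref{eq:key} gives $|\Delta(\lambda,\mu)+\tau(\lambda)-\tau(\mu)|\geqslant\ell$. Thus $\tau$ is a plan for $\Lambda$.
\end{proof}

In view of Theorem \ref{thm:old}(i), a delay of at least $M$ is needed by some network whenever there is no timetable with headway $M$. Here is a first application.

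\begin{theorem}\label{thm:positive}
The worst-case delay of regular networks whose lines all have sign $1$ is exactly $d\ell-1$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{thm:old}(ii). In a timetable for the $d$ positive classes with headway $M$, the sets $A_c(0)+\{0,\ldots,\ell-1\}$ are pairwise disjoint by (T2). By (T3), each has lower density at least $\min\{1,\ell/M\}$. Hence $M\geqslant d\ell$.
\end{proof}

\subsection{Arbitrary Dimension}

Fix a timetable for length $\ell$ with headway $M$. The \emph{age} of a class $c$ at $(x,t)\in\Z^{d+1}$ is
\[
\theta_c(x,t)=t-\max\{s\in A_c(x):s\leqslant t\}\in\{0,\ldots,M-1\}.
\]
An axis is \emph{busy} at $(x,t)$ if one of its two classes has age less than $\ell$. By (T2), at most one axis is busy at any point.

Fixing all $x_i$ with $i\neq a$ gives an \emph{$a$-plane}, with coordinates $(x_a,t)$. By (T1), there are sets $U,V\subseteq\Z$ such that $A_{(a,1)}(x)=U+x_a$ and $A_{(a,-1)}(x)=V-x_a$ throughout this plane. Consecutive elements $u<u+g$ of $U$ and $v<v+g'$ of $V$ define the \emph{$g\times g'$ cell}
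\[
\{(x_a,t)\in\Z^2:u\leqslant t-x_a<u+g,\ \ v\leqslant t+x_a<v+g'\}.
\]
The cells partition the plane, and $g,g'\leqslant M$. The ages $(\theta,\theta')$ of the two classes of axis $a$ identify the cell with the integer points of $[0,g)\times[0,g')$ that satisfy $\theta+\theta'\equiv u+v\pmod2$. We call the cell \emph{even} or \emph{odd} according to the parity of $u+v$. If $M$ is odd, we call the odd $M\times M$ cells \emph{exceptional}.

\begin{lemma}\label{lem:avg}
Let $\varphi_0,\ldots,\varphi_{d-1}:\Z^{d+1}\to\Z$ be bounded functions with $\sum_a\varphi_a\leqslant0$ everywhere. Define the weight of a cell in an $a$-plane as the sum of $\varphi_a$ over the cell. Then some exceptional cell has negative weight, or some non-empty, non-exceptional cell has weight at most $0$.
\end{lemma}

\begin{proof}
Suppose not. Given an exceptional cell, consider the cell obtained by replacing $u$ with $u+M$. It is even, hence non-empty and non-exceptional, and different exceptional cells give different cells. Cells have bounded diameter and at most $M^2$ points. So an $N\times N$ square in an $a$-plane contains at least $N^2/(2M^2)-O(N)$ cells of weight at least $1$, and no cell of negative weight. The cells cut by its boundary contribute $O(N)$. These estimates are uniform over all planes. Summing over planes and axes, $\sum_a\varphi_a$ has positive sum over a large cube in $\Z^{d+1}$, a contradiction.
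\end{proof}

Let $\beta_a$ be the indicator that axis $a$ is busy. The functions $d\beta_a-1$ satisfy the hypothesis of Lemma \ref{lem:avg}. Let $\omega$ denote the weight that they give to a $g\times g'$ cell.

If $\min\{g,g'\}\leqslant\ell$, then the axis is busy throughout the cell, so $\omega>0$ unless the cell is empty. Otherwise the cell has $(gg'+\eta)/2$ points, and the axis is not busy at exactly $((g-\ell)(g'-\ell)+\eta')/2$ of them. Here $\eta=0$ if $gg'$ is even, and otherwise $\eta$ is $1$ for an even cell and $-1$ for an odd cell. The number $\eta'$ is defined in the same way from $(g-\ell)(g'-\ell)$. Therefore, for $\ell<g,g'\leqslant M$,
\begin{equation}\label{eq:weight}
2\omega=d(d-1)\ell^2-(g-d\ell)(g'-d\ell)+(d-1)\eta-d\eta'.
\end{equation}
Since $\eta$ and $\eta'$ never have opposite signs, $(d-1)\eta-d\eta'\geqslant-d$.

\begin{theorem}\label{thm:lower}
If $(d,\ell)\neq(2,1)$, then $D(d,\ell)\geqslant(2d-1)\ell$. In particular, $D(d,1)=2d-1$ for $d\geqslant3$.
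\end{theorem}

\begin{proof}
Suppose that there is a timetable with headway $M=(2d-1)\ell$. In \eqref{eq:weight}, both $|g-d\ell|$ and $|g'-d\ell|$ are at most $(d-1)\ell$. If $\ell\geqslant2$, this gives $2\omega\geqslant(d-1)\ell^2-d>0$, contrary to Lemma \ref{lem:avg}.

Now let $\ell=1$ and $d\geqslant3$. Unless $g=g'=M$, one of $|g-d|$ and $|g'-d|$ is at most $d-2$, so
\[
2\omega\geqslant d(d-1)-(d-1)(d-2)-d=d-2>0.
\]
If $g=g'=M$, then $\eta'=0$ and $2\omega=(d-1)(1+\eta)$. This is zero for an exceptional cell and positive otherwise, again contrary to Lemma \ref{lem:avg}. The last assertion of the theorem now follows from Theorem \ref{thm:unit}.
\end{proof}

For $\ell=2$ a correction term gains one more unit, which makes Theorem \ref{thm:main} exact in infinitely many dimensions.

\begin{theorem}\label{thm:two}
$D(d,2)\geqslant4d-1$, with equality when $d$ is a power of two.
\end{theorem}

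\begin{proof}
Suppose that there is a timetable for length $2$ with headway $M=4d-1$. In \eqref{eq:weight} we now have $\eta=\eta'$. Unless $g=g'=M$, this gives
\[
2\omega\geqslant4d(d-1)-(2d-1)(2d-2)-1=2d-3>0.
\]
An $M\times M$ cell has $2\omega=-1-\eta$. So $\omega=0$ if it is odd, and $\omega=-1$ if it is even.

Call two ages \emph{close} if their difference is $0$ or $\pm1$ modulo $M$. Ages of perpendicular classes at one point are never close. Indeed, they differ by at least $2$ by (T2). If they were $M-1$ and $0$, then (T3) would put $t+1$ in one of the two sets $A_c(x)$, while $t$ lies in the other, contrary to (T2). On the other hand, among $2d$ residues modulo $4d-1$ some two are close. So at every point some axis has two close ages. If $\gamma_a$ is the indicator that axis $a$ has close ages, then $\sum_a(\beta_a-\gamma_a)\leqslant0$.

We compare $\beta_a$ and $\gamma_a$ on a cell. An even $M\times M$ cell has $2M-2$ busy points and $M+2$ close points, namely the points $(i,i)$, $(0,M-1)$ and $(M-1,0)$.

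In any other cell, map each close point to a busy point of the cell by reducing its smaller coordinate modulo $2$, using the first coordinate in case of a tie. This map is injective. In an odd cell the close points have the form $(i,i+1)$ or $(i+1,i)$, and the larger coordinate remains larger. In an even cell they have the form $(i,i)$ with $i\leqslant M-2$, apart from $(0,M-1)$ or $(M-1,0)$, which are fixed.

So $\beta_a-\gamma_a$ has sum $M-4\geqslant3$ on an even $M\times M$ cell and non-negative sum on every other cell. The functions $(d\beta_a-1)+(\beta_a-\gamma_a)$ now contradict Lemma \ref{lem:avg}. The equality for powers of two follows from Theorem \ref{thm:main}.
\end{proof}

\subsection{The Plane}

\begin{theorem}\label{thm:plane}
For $\ell\geqslant2$, we have $D(2,\ell)=\min\{6\ell,8\ell-8\}-1$.
\end{theorem}

\begin{proof}
The upper bound combines Theorems \ref{thm:old}(iii) and \ref{thm:main}. For the lower bound, suppose that there is a timetable with headway $M<\min\{6\ell,8\ell-8\}$.

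\emph{Eight sets of integers.} For classes $c=(0,\sigma)$ and $c'=(1,\sigma')$, let
\[
E_{c,c'}=\bigcup_{x\in\Z^2}\bigl(A_c(x)-\sigma x_0-\sigma'x_1\bigr),\qquad
E_{c',c}=\bigcup_{x\in\Z^2}\bigl(A_{c'}(x)-\sigma x_0-\sigma'x_1\bigr).
\]
We call these two sets \emph{partners}. They belong to $c$ and $c'$ respectively, so each class has two sets. The quantity $t-\sigma x_0-\sigma'x_1$ is constant along the motion of a train of either class. Evaluating it where two such trains cross, we see from (T2) that partners are at distance at least $\ell$.

Let $E,E'$ be the two sets of the class $(0,\sigma)$, corresponding to $\sigma'=1$ and $\sigma'=-1$. For every $y\in\Z$, the set $A_{(0,\sigma)}(0,y)-y$ lies in $E\cap(E'-2y)$. The same argument applies to the classes of axis $1$. Thus (T3) gives the following property of the two sets $E,E'$ of any class.
\begin{itemize}
\item[($*$)] After any even shift of $E'$ relative to $E$, an open interval with integer endpoints that misses $E\cap E'$ has length at most $M$.
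\end{itemize}
This property survives enlarging the sets and reflecting them all. Note that one of any two consecutive integer shifts is even.

List the union of two partners in increasing order and split it into maximal blocks from the same set. Replace each block by all the integers from its first element up to $\ell$ less than the first element of the next block. After this enlargement, the partners consist of alternating integer intervals, called \emph{runs}, at distance exactly $\ell$. The \emph{width} of a run $[p,q]$ is $q-p$. A \emph{gap} of a set is the open interval between two of its consecutive runs. Its length is $2\ell+w$, where $w$ is the width of the partner's run inside it. By ($*$), the widths are bounded.

\emph{Three consequences of \textup{($*$)}.} Let $E,E'$ be the two sets of a class, in either order.

(a) \emph{If $g,g'$ are the lengths of a gap of $E$ and a gap of $E'$, then $g+g'-2\leqslant M$.} To see this, shift the gaps so that they overlap in length $1$ or $2$.

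(b) \emph{After an even shift, two consecutive runs of $E$ cannot both miss $E'$.} Otherwise these runs and the three adjacent gaps form an interval of length at least $6\ell$ that misses $E\cap E'$.

(c) \emph{Let a run of $E$ have width $w$, with gaps of lengths $g_1,g_2$ on its left and right. Let $w',g_1',g_2'$ describe a run of $E'$ in the same way. If $w\leqslant g_1'-3$ and $w'\leqslant g_2-3$, then}
\[
M\geqslant g_1+g_2'-2+\min\{g_1'+w',\,g_2+w\}.
\]
Indeed, let $m=\min\{g_1'-w,\,g_2-w'\}\geqslant3$. Place the runs at $[-w,0]$ and $[e,e+w']$, where $e\in\{m-2,m-1\}$ makes the shift even. Each run then lies in a gap of the other set. So the interval $(-w-g_1,\,e+w'+g_2')$ misses $E\cap E'$, and ($*$) gives the bound.

\emph{Every class has a wide run.} Call a run \emph{wide} if its width is at least $2\ell-2$. Suppose that neither set of some class has a wide run. Then the hypotheses of (c) hold for any two runs, and we place them as in its proof. After reflecting and exchanging $E$ and $E'$ if necessary, we may assume that $m=g_2-w'$. The gap of $E'$ that starts at $e+w'\in\{g_2-2,g_2-1\}$ ends no earlier than $g_2+2\ell-2$. It therefore contains the next run of $E$, which lies within $[g_2,g_2+2\ell-3]$. This contradicts (b).

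\emph{The widest run.} Let $W\geqslant2\ell-2$ be the largest width of a run in the eight sets. Some set $E'$ has a gap of length $2\ell+W$. Let $E$ be the other set of its class, let $F$ be the partner of $E$, and let $F'$ be the other set of the class of $F$.

Take any run of $F$, of width $w$. It lies in a gap of $E$ of length $2\ell+w$. So (a) and $M\leqslant8\ell-9$ give
\begin{equation}\label{eq:w}
w+W\leqslant4\ell-7.
\end{equation}
In particular $w\leqslant2\ell-5$. Thus $F$ has no wide run, and $F'$ must have a run of some width $w'$ with $2\ell-2\leqslant w'\leqslant W$. Let $g_1',g_2'$ be the lengths of the gaps on its left and right.

Let $g_1,g_2$ be the lengths of the gaps of $F$ on the left and right of our run of width $w$. By reflection we may assume that $g_1\leqslant g_2$. These gaps contain two consecutive runs of $E$, which together span an interval of length
\[
(g_1-2\ell)+(2\ell+w)+(g_2-2\ell)=g_1+g_2+w-2\ell.
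\]
If this length were at most $2\ell+W-3$, an even shift would place both runs inside the longest gap of $E'$, contrary to (b). Hence
\begin{equation}\label{eq:span}
g_1+g_2+w\geqslant4\ell+W-2.
\end{equation}
By \eqref{eq:w} and \eqref{eq:span}, $g_1+g_2\geqslant2W+5$, so $g_2\geqslant W+3\geqslant w'+3$. Also $w\leqslant2\ell-3\leqslant g_1'-3$. We can therefore apply (c) to $F$ and $F'$. Using \eqref{eq:span} once more, we obtain
\[
M\geqslant\min\{6\ell-2+w',\ 6\ell-4+W\}\geqslant8\ell-6,
\]
which is the required contradiction.
\end{proof}

\section{Open Problems}

For $d\geqslant3$ and $\ell\geqslant2$, we have determined $D(d,\ell)$ only up to a factor less than $4$, except when $\ell=2$ and $d$ is a power of two. The smallest undecided case is $11\leqslant D(3,2)\leqslant15$. More generally, is the rounding of $d$ to a power of two in Theorem \ref{thm:main} necessary, or is $D(d,2)=(4+o(1))d$? For long trains, $D(2,\ell)/\ell$ tends to $6$, and it would be interesting to find the corresponding behaviour in three dimensions.

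\end{document}
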